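\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator*{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Prover-Estimator Debate Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prover-estimator debate lets a limited judge supervise a recursive argument even when a dishonest debater can hide a flaw where nobody can find it. Existing analyses build the honest estimator by convex optimization. We give a short, self-contained proof of the completeness and soundness theorem of Brown-Cohen, Irving, Piliouras, Chen, Li and Xun. Both halves come from one formula for the prover's payoff. The estimator repeats a one-line reweighting of a probability table, and the reweighting works because a probability cannot exceed one. The proof also lowers the estimator's circuit size from $O(q2^{3q}nd^2/\eta^2)$ to $O(q^22^{q}nd^2/\eta^2)$, for input length $n$, width $q$, depth $d$ and error $\eta$.
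\end{abstract}

\section{Introduction}

AI systems are trained on tasks whose solutions a human supervisor cannot check in full. In AI debate \citep{irving}, two systems argue over a solution, splitting it into smaller claims until they reach one that a human can judge. The weak point of this plan is the \emph{obfuscated arguments problem} \citep{barnes}. A dishonest debater may split a false claim so that no efficient opponent can locate the false piece.

\citet{source} respond with \emph{prover-estimator debate}. The prover, Alice, does the splitting. The estimator, Bob, reports probabilities for the pieces, and Alice picks a piece and bets against its reported probability. The main theorem of that paper has two halves. An honest Alice with a stable argument earns a fixed reward against every Bob. Conversely, every Alice can be held to roughly that reward times her accuracy, by a Bob not much more complex than she is. The second half is the difficult one, since Bob may be unable to answer any of Alice's subproblems.

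\paragraph{Our Approach.}
To each round we attach one number, Alice's \emph{gain} $G(p,w)$, which depends on Bob's report $p$ and on the vector $w$ of correct answers. Her expected payoff is the target value plus a weighted sum of the gains. If $w$ is drawn from $p$, the gain has mean zero. Consequently
\[
p(w)\ \longleftarrow\ p(w)\bigl(1+\epsilon\, G(p,w)\bigr)\qquad\text{for all }w
\]
turns one probability distribution into another, and Bob can perform this step without knowing which $w$ is correct. If Alice kept gaining, the probability of the correct $w$ would grow past one. So Bob performs the step a suitable number of times and reports the result.

\paragraph{Our Results.}
We prove Theorem 6.1 of \citet{source}, for the same protocol, with a smaller estimator.
\begin{enumerate}
\item \textbf{Completeness:} stability says precisely that the honest prover's gain is never negative.
\item \textbf{Soundness:} $O(q/\delta^2)$ reweightings hold any prover's average gain to $\delta$. This replaces the factor $2^{3q}$ in the circuit size by $q2^q$.
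\end{enumerate}
The whole proof is Appendix~\ref{sec:proof}. Its only analytic ingredient is the inequality $\ln(1+a)\ge a-a^2$.

\section{Related work}

The protocol, the theorem and the honest prover's strategy are due to \citet{source}. Their soundness proof goes through outcome indistinguishability \citep{dwork}. It embeds estimators in a Euclidean space, runs online gradient descent there \citep{zinkevich}, and projects onto the simplex after each step \citep{duchi}. Each reward is then compared with its truthful value using two indistinguishability tests. Initialization and completeness have separate calculations.

The closest later work is by \citet{springer}, and our outline overlaps with theirs. They already update the report by simulating the prover up to her next sign, with no access to correct answers. They also combine the current round's discrepancy with the next round's marginal error, let adjacent errors cancel, and prove completeness by telescoping. Their reports come from Frank--Wolfe steps and an online potential argument over a polytope attached to the gate, followed by sparsification, rounding and the selection of a seed. Given an optimization oracle for the gates, that machinery yields a polynomial-time construction in finite precision, which we do not attempt. For the theorem of \citet{source}, we show that the optimization can be dropped altogether. We also absorb the initialization into the recursion and read both halves off the same gain. \citet{li} obtain stronger equilibrium guarantees with a short analysis, but for a different protocol.

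The reweighting and its logarithmic analysis are standard. They are those of the Prod algorithm \citep{prod}, in the form with centered payoffs used by \citet{gaillard}. The principle that an uninformed forecaster can pass a test that the truth passes goes back to \citet{sandroni} and \citet{vovk}, and Lemma~\ref{lem:reweight} solves an expected variational inequality in the sense of \citet{zhang}. Bounding the size of a simulator by the number of updates that built it is the method of \citet{ttv}; \citet{vadhan} use multiplicative updates for this purpose.

\section{Preliminaries}
\label{sec:prelim}

Let $\Delta_Z$ be the set of distributions on a finite set $Z$. For a distribution $p$ on bit strings, $p[i]=\Prob_{z\sim p}[z_i=1]$ is its $i$th marginal. Human judgment is a Boolean oracle $\cO$, and $L(x)\in\{0,1\}$ indicates membership in a language $L$. A strategy is a deterministic function from the history of the debate to the next message.

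We measure complexity as in the proof of \citet{source}. The size of an estimator is the size of a circuit computing its move in one round. A gate may perform exact arithmetic or a comparison on real numbers, or query the prover's strategy. An evaluation of the machine $M_D$ below is charged $O(nq)$ gates.

\section{Recursively decomposable problems}

We recall the definitions from Section 5 of \citet{source}. There $L$ lies in $\mathsf{NTIME}^{\cO}(n^c)\cap\mathsf{coNTIME}^{\cO}(n^c)$, but the argument uses only its decomposition.

\begin{definition}
\label{def:decomp}
A \emph{recursive decomposition} of $L$, of depth $d\ge1$ and width $q\ge 1$, is given by a time $O(nq)$ machine $M_D$. Each input $x\in\{0,1\}^n$ has an implicit proof $u$, and each query $\hat y$ about $x$ has a level in $\{0,\dots,d\}$ and a correct answer $v(\hat y)\in\{0,1\}$, as follows.
\begin{enumerate}
\item The input is the query of level $d$, and $v(x)=L(x)$.
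\item A query $\hat y$ of level $k\ge1$ is decomposed into $n$-bit queries $y=(y_1,\dots,y_q)$ of level $k-1$, and
\begin{equation}
\label{eq:gate}
v(\hat y)=M_D\bigl(x,y,(v(y_1),\dots,v(y_q))\bigr).
\end{equation}
\item A query $\hat y$ of level $0$ names a set $S$ of positions, and $v(\hat y)=\cO(u_S)$.
\end{enumerate}
\end{definition}

A prover $A^*$ that chooses a decomposition for each query generates a tree of queries with root $x$.

\begin{definition}[$\cA$-provable]
$M_D$ is \emph{$\cA$-provable with probability $1-\gamma$}, by $A^*\in\cA$, if the following holds with probability at least $1-\gamma$ over $x\sim\mu$: the prover $A^*$ outputs $L(x)$, answers every query in her tree correctly, and supplies the bits of $u$ named at its leaves.
\end{definition}

\begin{definition}[$\rho$-stability]
A function $M$ on bit strings is \emph{$\rho$-stable at $w$} if every distribution $p$ satisfies
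\[
\Prob_{z\sim p}[M(z)\ne M(w)]\le\rho\cdot\max_i\Prob_{z\sim p}[z_i\ne w_i].
\]
$M_D$ is \emph{$\rho$-stable at $x$ with respect to $A^*$} if, for every decomposition $y$ in her tree, $M_D(x,y,\cdot)$ is $\rho$-stable at the vector of correct answers to $y$.
\end{definition}

\section{The Prover-Estimator Debate Protocol}

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
The input is $x$, and $r=1/\rho$.

\smallskip
\textbf{Initialization.} $A$ claims an answer $A(x)\in\{0,1\}$, and $B$ reports $\hat p_d\in[0,1]$. A trusted bit $z$ of mean $\hat p_d$ is drawn, and $A$ receives $r_{\mathrm{init}}=r^{d+1}\one[z=A(x)]$. Set $\hat y^d=x$.

\smallskip
\textbf{Round $k=d,\dots,1$.}
\begin{enumerate}
\item $A$ announces a sign $s_k\in\{-1,0,1\}$, where $+1$ alleges that $\hat p_k$ is too low and $-1$ that it is too high. She also announces a decomposition $y^k$ of $\hat y^k$.
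\item $B$ reports a distribution $p_k$ on $\{0,1\}^q$, and a trusted sample $z^k\sim p_k$ is drawn.
\item $A$ receives $r_k=r^ks_k\bigl(M_D(x,y^k,z^k)-\hat p_k\bigr)$.
\item $A$ picks an index $j$. Set $\hat y^{k-1}=y^k_j$ and $\hat p_{k-1}=p_k[j]$.
\end{enumerate}

\textbf{Round $0$.} $A$ announces a sign $s_0$. With no access to the history, she is asked for the proof bits $\tilde u_S$ named by $\hat y^0$. She receives $r_0=s_0\bigl(\cO(\tilde u_S)-\hat p_0\bigr)$.

\smallskip
The payoff to $A$ is $V^{A,B}(x)=r_{\mathrm{init}}+\sum_{k=0}^d r_k$, and the payoff to $B$ is its negative.
\end{minipage}}
\caption{The protocol of \citet{source}.}
\label{fig:protocol}
\end{figure}

The protocol appears in Figure~\ref{fig:protocol}. Three conventions are left implicit in the original statement and used in its proof. We adopt the same three.

First, the prover's freedom is limited by the meaning of the queries. Her decompositions may be unstable or intractable, but they satisfy \eqref{eq:gate}. Her proof bits do not help her at a leaf, in the sense that
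\begin{equation}
\label{eq:leaf}
s_0\,\cO(\tilde u_S)\le s_0\,v(\hat y^0).
\end{equation}
Both facts are used in the proof of Lemma A.4 of \citet{source}, as \citet{springer} point out. Remark~\ref{rem:semantics} relaxes them. Second, in the completeness case $\cA$ contains the honest strategy built from $A^*$, which bets toward the correct answer and follows the least accurate marginal. Third, $\rho\ge1$.\footnote{Completeness is false for $\rho<1$. Let $L$, $M_D$ and $\cO$ be identically $1$, so that stability holds for every $\rho$. If $B$ reports $\hat p_d=1-A(x)$ and tells the truth afterwards, then $A$ earns at most $r^d<r^{d+1}$.}

\begin{theorem}[{\citealp[Theorem 6.1]{source}}, with a smaller estimator]
\label{thm:main}
Let $L$ have a recursive decomposition $M_D$ of depth $d$ and width $q$. Let $\cA$ be a set of prover strategies and $\mu$ a distribution on $\{0,1\}^n$. Let $\eta>0$, $0<\gamma<1/2$ and $\rho\ge1$.
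\begin{itemize}
\item \textbf{Completeness.} Suppose that $M_D$ is $\cA$-provable with probability $1-\gamma$ by $A^*$, and is $\rho$-stable at $x$ with respect to $A^*$ with probability $1-\gamma$. Then there is $A\in\cA$ such that, with probability at least $1-2\gamma$ over $x\sim\mu$, every $B$ of any size satisfies
\[
\E\bigl[V^{A,B}(x)\bigr]\ge\frac1{\rho^{d+1}},
\]
where the expectation is over the trusted samples.
\item \textbf{Soundness.} For every $A\in\cA$ there is a deterministic $B$, computed by circuits of size $O(q^22^qnd^2/\eta^2)$ that may query $A$, such that
\[
\E_{x\sim\mu}\bigl[V^{A,B}(x)\bigr]\le\frac{\Prob_{x\sim\mu}[A(x)=L(x)]}{\rho^{d+1}}+\eta.
\]
\end{itemize}
\end{theorem}

Since $q^22^q\le q2^{3q}$, this contains the original statement. The two halves are proved as Lemmas~\ref{lem:completeness} and~\ref{lem:soundness}.

\section{Technical Overview}

\paragraph{Valuing the open bet.}
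When Alice announces $s_k$ she places a bet against $\hat p_k$. If the bet were settled by the correct answer, it would pay $W_k=r^ks_k(v(\hat y^k)-\hat p_k)$. Consider her rewards so far plus this value. The sum starts at $r^{d+1}\one[A(x)=L(x)]$, because her initial claim is itself a bet, against the estimate $1-A(x)$. It ends at her payoff, because the last bet really is settled. The gain is its expected change over one round, suitably scaled.

\paragraph{Soundness via reweighting.}
Bob cannot compute the gain, as he does not know the correct answers. He can, however, compute what it would be under each of the $2^q$ candidate answer vectors, by trying his report on a copy of Alice. He then shifts weight toward the candidates under which her reply would profit. A reply that does profit thereby raises the logarithm of the correct candidate's weight. This logarithm starts above $-q$ and never exceeds $0$, which bounds the number of steps.

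\paragraph{Completeness via stability.}
If Bob's worst marginal is off by $e$, the honest Alice opens a new bet worth $r^{k-1}e$. By stability, Bob's errors cost her at most $r^k\rho e$ on the old bet. These amounts are equal, so she never loses ground.

\section{Discussion and Open Problems}

The proof gives two further statements. For $\rho>1$, the weights in Lemma~\ref{lem:payoff} sum to at most $\rho/(\rho-1)$. We may then take $\delta=\eta(1-1/\rho)$ in Lemma~\ref{lem:soundness}, and the size bound per round no longer depends on $d$. Also, Lemma~\ref{lem:reweight} holds for each history separately. A Bob who draws the number of updates at random in each round therefore satisfies the soundness bound on every input and needs no advice. \citet{springer} obtain a pointwise guarantee of this kind for their estimator.

Our estimator writes out a table with $2^q$ entries, so it suits small widths only. Expected variational inequalities can be solved with logarithmic dependence on the error by the ellipsoid method \citep{zhang}. It would be interesting to reach that dependence here by an equally short argument.

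\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We regard the initialization as round $d+1$. It has the single subquery $x$, its gate is the identity on $\{0,1\}$, and
\[
s_{d+1}=2A(x)-1,\qquad \hat p_{d+1}=1-A(x).
\]
For any bit $z$ we have $s_{d+1}(z-\hat p_{d+1})=\one[z=A(x)]$. So $r_{\mathrm{init}}$ is the reward $r_{d+1}$ given by the usual formula, and rounds $1,\dots,d+1$ all follow the same rules.

\subsection{The gain of a round}

Fix $A$, a round $k\in\{1,\dots,d+1\}$, and the history $h$ just before $B$ moves in that round. The history determines the sign $s=s_k$ and the gate $M\colon Z\to\{0,1\}$. Here $Z=\{0,1\}^q$ and $M=M_D(x,y^k,\cdot)$, except in round $d+1$, where $Z=\{0,1\}$. It also determines the vector $w^k\in Z$ of correct answers to the subqueries.

Let $j=j(p,z)$ be the index that $A$ picks, and $s'=s'(p,z)$ the sign she announces next, if $B$ reports $p$ and the sample is $z$. For $p\in\Delta_Z$ and \emph{any} $w\in Z$, define the \emph{gain}
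\begin{equation}
\label{eq:gain}
G_h(p,w)=\E_{z\sim p}\Bigl[\,r s\bigl(M(z)-M(w)\bigr)+s'\bigl(w_j-p[j]\bigr)\Bigr].
\end{equation}
It satisfies
\begin{equation}
\label{eq:fair}
|G_h(p,w)|\le2\qquad\text{and}\qquad\E_{w\sim p}G_h(p,w)=0.
\end{equation}
The bound holds because $r\le1$. For the mean, draw $w\sim p$ independently of $z$. Then $M(w)$ and $M(z)$ have the same mean, and once $z$ is fixed, so are $j$ and $s'$, while $w_j$ has mean $p[j]$.

\begin{lemma}[Payoff]
\label{lem:payoff}
Let $h_k$ be the history before $B$ moves in round $k$. For all $A$, $B$ and $x$,
\[
\E\bigl[V^{A,B}(x)\bigr]\le r^{d+1}\one[A(x)=L(x)]+\sum_{k=1}^{d+1}r^{k-1}\,\E\bigl[G_{h_k}(p_k,w^k)\bigr],
\]
with equality if $A$ supplies the bits of $u$ in round $0$.
\end{lemma}

\begin{proof}
Let $v_k=v(\hat y^k)$ for $k\le d$, let $v_{d+1}=v(x)$, and put $W_k=r^ks_k(v_k-\hat p_k)$. Then $W_{d+1}=r^{d+1}\one[A(x)=L(x)]$. By \eqref{eq:leaf} we have $r_0\le W_0$, with equality if $\tilde u_S=u_S$. In round $k\ge1$ we have $v_k=M(w^k)$, $v_{k-1}=w^k_j$ and $\hat p_{k-1}=p_k[j]$, so
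\begin{equation}
\label{eq:step}
r_k+W_{k-1}-W_k=r^ks_k\bigl(M(z^k)-M(w^k)\bigr)+r^{k-1}s_{k-1}\bigl(w^k_j-p_k[j]\bigr).
\end{equation}
Given $h_k$ and $p_k$, the right side has mean $r^{k-1}G_{h_k}(p_k,w^k)$. Summed over $k=1,\dots,d+1$, the left side equals $V^{A,B}(x)+(W_0-r_0)-W_{d+1}$.
\end{proof}

\subsection{Soundness}

\begin{lemma}[Reweighting]
\label{lem:reweight}
Fix a history $h$, let $0<\delta\le2$, and let $T=\lceil16q/\delta^2\rceil$. Let $\pi_1$ be uniform on $Z$, and define
\[
\pi_{t+1}(w)=\pi_t(w)\Bigl(1+\frac\delta8\,G_h(\pi_t,w)\Bigr).
\]
Then each $\pi_t$ is a distribution, and $\frac1T\sum_{t=1}^TG_h(\pi_t,w)\le\delta$ for every $w\in Z$.
\end{lemma}

\begin{proof}
By \eqref{eq:fair}, each multiplier lies in $[\frac12,\frac32]$ and the total mass stays equal to $1$. We have $\pi_1(w)\ge2^{-q}$, and $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$. Therefore
\[
0\ \ge\ \ln\pi_{T+1}(w)\ \ge\ -q+\frac\delta8\sum_{t=1}^TG_h(\pi_t,w)-\frac{T\delta^2}{16}.
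\]
Since $q\le T\delta^2/16$, the sum is at most $T\delta$.
\end{proof}

\begin{lemma}[Soundness]
\label{lem:soundness}
For every $A$ and $\eta>0$ there is a $B$ of size $O(q^22^qnd^2/\eta^2)$ with
$\E_{x\sim\mu}[V^{A,B}(x)]\le r^{d+1}\Prob_{x\sim\mu}[A(x)=L(x)]+\eta$.
\end{lemma}

\begin{proof}
Put $\delta=\eta/(d+1)$. By Lemma~\ref{lem:payoff}, it suffices to make the expected gain at most $\delta$ in every round. If $\delta>2$, constant reports do this, so assume $\delta\le2$.

We define $B$ for $k=d+1,\dots,1$ in turn. The rounds already defined, together with $\mu$, fix the distribution of $h_k$. Apply Lemma~\ref{lem:reweight} with $h=h_k$ and $w=w^k$, and average over $h_k$. Some index $t_k\le T$, the same for all histories, then satisfies $\E[G_{h_k}(\pi_{t_k},w^k)]\le\delta$. Let $B$ compute $\pi_{t_k}$ from the history and report it.

It remains to count gates. To perform one update, compute the marginals of $\pi_t$, and for each $z\in Z$ evaluate $M(z)$ and query $A$ for $j$ and $s'$. By \eqref{eq:gain},
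\[
G_h(\pi_t,w)=c_0-rsM(w)+\sum_ic_iw_i,
\]
where each coefficient is a sum over $z$ of quantities just computed, and does not depend on $w$. An update thus takes $O(nq2^q)$ gates, and there are fewer than $T=O(qd^2/\eta^2)$ updates.
\end{proof}

Rounds $1,\dots,d$ use the same circuit apart from the constant $t_k$. So for $\eta\le1$, a single circuit with a table of these constants plays all rounds within the same size bound.

\subsection{Completeness}

\begin{lemma}[Completeness]
\label{lem:completeness}
Under the completeness hypotheses of Theorem~\ref{thm:main}, there is $A\in\cA$ such that, with probability at least $1-2\gamma$ over $x$, every $B$ satisfies $\E[V^{A,B}(x)]\ge r^{d+1}$.
\end{lemma}

\begin{proof}
With probability at least $1-2\gamma$, the input $x$ meets both the provability and the stability condition. Fix such an $x$. Let $A$ take her claim, decompositions and proof bits from $A^*$. Using the answers of $A^*$, she announces $s_k=2v_k-1$ and picks a $j$ maximizing $|w^k_j-p_k[j]|$.

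Consider a round $k\ge1$. Write $p=p_k$, $w=w^k$ and $e=\max_i|w_i-p[i]|=\max_i\Prob_{z\sim p}[z_i\ne w_i]$. The signs in \eqref{eq:gain} are $s=2M(w)-1$ and $s'=2w_j-1$, so
\[
G_{h_k}(p,w)=e-r\Prob_{z\sim p}[M(z)\ne M(w)]\ \ge\ e-r\rho e=0
\]
by stability. This includes round $d+1$, because the identity is $1$-stable. Since $A(x)=L(x)$, the equality case of Lemma~\ref{lem:payoff} finishes the proof.
\end{proof}

\begin{remark}
\label{rem:semantics}
Soundness uses the correct answers only through Lemma~\ref{lem:payoff}, and only in one direction. If \eqref{eq:gate} is weakened to $s_kM(w^k)\le s_kv_k$, as in \citet{springer}, then \eqref{eq:step} holds with $\le$, which suffices. Likewise $v$ may depend on $A$, and $v(x)=L(x)$ may be weakened to the requirement that $v(x)=A(x)$ only when $L(x)=A(x)$, since then $W_{d+1}\le r^{d+1}\one[A(x)=L(x)]$. This covers the reading in which queries are evaluated on the prover's own string $\tilde u$. In that reading \eqref{eq:leaf} is an identity, and the requirement at the root says that no string proves a false claim.
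\end{remark}

\end{document}
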